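# PAY FOR THE DISTANCE, NOT THE HORIZON: POLICY OPTIMIZATION BY FOLLOWING SAMPLED LINEAR TILTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for policy optimization deteriorate with the horizon $H$: trust regions must shrink, and gradient estimates become noisier. We show that both costs can be avoided. Starting from the linear target $(1+\epsilon g)\pi_0$ of Follow-the-Improvement RL, we build the tilt from one episode's return and execute it directly. After $K$ updates, the gap to *any* policy at trajectory-level KL divergence $\kappa$ from the initial policy is $O((\kappa+1)/\sqrt K)$, up to a feature scale and an approximation error. The horizon does not appear, even logarithmically. In time-inhomogeneous MDPs with linear advantages and uniformly excited features, this gives a sample complexity independent of $H$. For comparators that retain half of each initial action probability, the complexity is $\tilde O((\kappa+1)^2/\delta^2)$, and we prove a lower bound that matches it up to logarithms. The analysis lets the comparator absorb the learner's sampling noise without changing its expected return. For the symmetric version of the update, we also prove that an entire infinite run loses at most $3\epsilon\ell$ in return with probability $1-e^{-\ell}$, in every environment and for arbitrary features.

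## 1 INTRODUCTION

Policy gradient methods (Williams, 1992; Schulman et al., 2017) are now applied to episodes with thousands of decisions and a single terminal score. Training often starts from a competent policy, so a good solution may lie at a modest KL divergence from the start. Should the number of episodes depend on that distance, or on the episode length? Two lines of analysis charge for the length.

The first controls *distribution shift* (Kakade & Langford, 2002; Schulman et al., 2015). Follow-the-Improvement RL (FIRL; Anonymous, 2026) transfers an on-policy fitting error to the state distribution of a target $(1+\epsilon g)\pi_0$. Its discounted guarantee requires $\epsilon<\sqrt{(1-\gamma)/\gamma}$, and its finite-horizon constant grows exponentially in $H\epsilon^2$. It assumes exact advantages and leaves estimation error open.

The second controls *sampling noise*. Analyses of policy gradient and natural policy gradient (NPG) pay for the second moment of the update (Liu et al., 2020; Agarwal et al., 2021; Fatkhullin et al., 2023). Recent work nearly settles the dependence on accuracy under gradient domination (Cesani et al., 2026) and the tabular complexity of NPG (Barua & Khodadadian, 2026). Horizon-free guarantees are known for time-homogeneous tabular MDPs (Li et al., 2021; Zhang et al., 2022), where the number of unknowns does not grow with $H$.

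We allow every step to have its own unknown dynamics and rewards. The number of episodes may then be far too small to estimate the gradient, and a useful update may be almost entirely noise. We show that a *linear* tilt makes this noise harmless.

The contributions are:

- **A horizon-free rate.** The usual term $\sqrt{\kappa H/K}$ is replaced by $(\kappa+1)/\sqrt K$, with function approximation and arbitrary dynamics (Theorem 1).
- **Optimal sample complexity.** Under assumptions on the environment alone, a fully sample-based algorithm needs a number of episodes independent of $H$ (Corollary 1). For comparators bounded below by $\pi_0/2$, its dependence on $\kappa$ and $\delta$ is optimal up to logarithms (Theorem 3a).
- **Improvement over an infinite run.** A high-probability ascent inequality holds without coverage, realizability, or a horizon-dependent step size (Theorem 2).
- **Separations.** Staying inside a $1/\sqrt H$ trust region can cost polynomially many episodes in $H$. An exponential tilt can lose almost the whole return in one step (Theorem 3b–c).

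## 2 PRELIMINARIES

**Decision processes.** An episode is $\tau=(o_1,a_1,\dots,o_H,a_H,o_{H+1})$, with histories $h_t=(o_1,a_1,\dots,o_t)$. Each observation follows an arbitrary unknown law given the past. At the end, the learner sees a return $R\in[0,1]$ with conditional mean $f(\tau)$. Observation and action sets are finite, and their sizes enter no bound. This includes MDPs, partially observed problems and text generation.

**Value functions.** A policy $\pi=(\pi_t(a\mid h))_{t\le H}$ induces a trajectory law $\mathbb P^\pi$. Let $V_t^\pi(h)$ be the expected return when $\pi$ is followed from $h$, and let $Q_t^\pi(h,a)$ also fix the next action. The advantage is $A_t^\pi=Q_t^\pi-V_t^\pi$. Advantages are increments of the Doob martingale of $R$, so
$$\sum_t\mathbb E^\pi[(A_t^\pi)^2]\le\operatorname{Var}(R)\le\tfrac14.\tag{1}$$

**Policy performance.** Write $\eta(\pi)=\mathbb E^\pi[R]$. The performance difference lemma (Kakade & Langford, 2002) and the chain rule for KL divergence give
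$$\eta(q)-\eta(\pi)=\mathbb E^q\sum_tA_t^\pi(h_t,a_t),\tag{2}$$
$$D(q\|\pi):=\mathrm{KL}(\mathbb P^q\|\mathbb P^\pi)=\mathbb E^q\sum_t\mathrm{KL}\big(q_t(\cdot\mid h_t)\,\|\,\pi_t(\cdot\mid h_t)\big).$$
Throughout, $\pi_k$ is the $k$th iterate, $\pi^\circ$ is a comparator unknown to the learner, and $\mathcal F_k$ is the information available before update $k$.

## 3 SAMPLED-TILT FRAMEWORK

### 3.1 Overview

Each update reads one vector per step from a sampled episode and uses it to tilt the policy at that step (Section 3.2). The accumulated noise can carry the policy to KL divergence of order $H$ from every fixed comparator. We therefore measure progress against a **shadow comparator** that receives the same noise (Section 3.3). This gives the horizon-free rate (Section 3.4), which we then instantiate (Section 3.5).

### 3.2 General sampled target

**Assumption 1** (Admissible features). *For the current policy $\pi$, the write features $\psi_t(h_t,a)$ and read features $\xi_t(h_{t+1})$ are Euclidean vectors of norm at most one. They are centered:*
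$$\mathbb E_{a\sim\pi_t(\cdot\mid h)}[\psi_t(h,a)]=0\ \text{ for every }h,\qquad \mathbb E^\pi[\xi_t\mid h_t]=0.$$

Draw an episode from $\pi$ and a label $Y\sim\mathrm{Bernoulli}(R)$. The next policy is
$$x_t=Y\xi_t,\qquad \pi_t^+(a\mid h)=\big(1+\epsilon\langle x_t,\psi_t(h,a)\rangle\big)\,\pi_t(a\mid h).\tag{3}$$
This is a valid policy for every $\epsilon\in(0,1]$.

Both feature maps may change between updates. The write features at update $k$ are $\mathcal F_k$-measurable. The read features may also depend on auxiliary randomness drawn before the episode. We write $g_{k,t}=\mathbb E[x_{k,t}\mid\mathcal F_k]$.

The update is **symmetric** if $\xi_t=\psi_t(h_t,a_t)$. Then $g_t=\mathbb E^\pi[R\psi_t]$ is the policy gradient in the directions $\psi_t$.

### 3.3 Shadow comparator

**Lemma 1** (Noise can be shared). *Let Assumption 1 hold with fixed features, let $\epsilon\le1/4$, and put $g_t=\mathbb E[x_t]$. For every policy $q$ with $D:=D(q\|\pi)<\infty$, there is a policy $q^+$, depending on the sampled episode and label, such that*
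$$\mathbb E[\mathbb P^{q^+}]=\mathbb P^q,\qquad \mathbb E\,D(q^+\|\pi^+)\le D-\epsilon\sum_t\langle g_t,\mathbb E^q[\psi_t]\rangle+4\epsilon^2\big(D+\tfrac12\big).\tag{4}$$

The proof is in Appendix A.1. With the usual choice $q^+=q$, the last term would be $\epsilon^2H$.

To remove $H$, we reveal the label first and the trajectory afterwards. This splits $x_t$ into a predictable signal and a martingale difference. The label is one bit, so the signal has total expected squared norm below one, at any horizon. We tilt $q$ by the martingale differences alone. Since the tilt is linear, they cancel exactly in the expected trajectory law.

### 3.4 Guarantees from sampled episodes

Fix a scale $L>0$. The mean update represents the advantage by $\hat A_{k,t}=L\langle g_{k,t},\psi_{k,t}\rangle$, a function the algorithm never computes. Its approximation error is
$$e_k^2:=\max_\tau\sum_t\Big(\operatorname{span}_a\big[A_t^{\pi_k}(h_t,a)-\hat A_{k,t}(h_t,a)\big]\Big)^2,$$
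where span means maximum minus minimum. The noise in the sampled vectors $x_{k,t}$ is not part of this error.

**Theorem 1** (Horizon-free policy optimization). *Let Assumption 1 hold. Run $K\ge4$ updates with $\epsilon=1/\sqrt{5K}$. Output $\hat\pi=\pi_k$, where $k\in\{0,\dots,K-1\}$ is drawn with probability proportional to $(1+1/K)^{-k}$. Let $\bar e^2=\max_{k<K}\mathbb E[e_k^2]$. For every environment, every $H$, and every comparator with $D(\pi^\circ\|\pi_0)\le\kappa$,*
$$\eta(\pi^\circ)-\mathbb E\,\eta(\hat\pi)\le L(2\kappa+1)\sqrt{\frac5K}+\frac{\sqrt{5K}}{8L}\,\bar e^2.\tag{5}$$

The proof is in Appendix A.2. If $\bar e=0$, then $O(L^2(\kappa+1)^2/\delta^2)$ updates give accuracy $\delta$. For small $\bar e>0$, balancing the two terms gives $O(\bar e\sqrt{\kappa+1})$. Some approximation condition is unavoidable, since a hidden rewarding sequence of probability $e^{-\kappa}$ takes order $e^\kappa$ episodes to find.

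The symmetric update remains safe however poor the approximation is.

**Theorem 2** (Improvement over an infinite run). *Let Assumption 1 hold with symmetric features, and let $\epsilon\in(0,1]$. Then*
$$\mathbb E[\eta(\pi_{k+1})\mid\mathcal F_k]\ge\eta(\pi_k)+\epsilon\sum_t\|g_{k,t}\|^2.$$
*Moreover, for each $\ell>0$, with probability at least $1-e^{-\ell}$, simultaneously for all $K$,*
$$\eta(\pi_K)\ge\eta(\pi_0)+\frac{2\epsilon}{3}\sum_{k<K}\sum_t\|g_{k,t}\|^2-3\epsilon\ell.\tag{6}$$

The proof is in Appendix A.3. In the symmetric case, (5) therefore also holds for the last iterate $\pi_K$.

**Comparison with existing bounds.** First, the fixed-comparator argument of Agarwal et al. (2021), applied to (3) with $\bar e=0$, gives $O(L\sqrt{\kappa H/K})$. Theorem 1 replaces $H$ by $\kappa$.

Second, the bounds of FIRL and Ao et al. (2026) need exact advantages and a small fitting loss to certify improvement. Inequality (6) needs neither, and it permits a constant step size at every horizon.

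Third, safe policy gradient (Papini et al., 2022) enlarges the batch until each gradient estimate is reliable. Inequality (6) uses one episode per update. It allows individual updates to lose, but charges for noise only once over the whole run.

### 3.5 Examples of features

**Natural gradient.** Take centered scores $\phi_t$ with $\|\phi_t\|\le1$ and Fisher matrices $F_t=\mathbb E^\pi[\phi_t\phi_t^\top]\succeq\mu I$ along the run. The symmetric choice $\psi_t=\sqrt\mu\,F_t^{-1/2}\phi_t$ is admissible. With $L=1/\mu$, the function $\hat A_t$ is the least-squares fit to the advantage used by NPG. Both theorems apply.

That choice uses the exact Fisher matrix, which may also degenerate during training. The next result instead places assumptions only on the environment, of the kind used by Abbasi-Yadkori et al. (2019).

**Assumption 2** (Linear advantages and excitation). *The environment is a possibly time-inhomogeneous MDP with $f(\tau)=\sum_tr_t(s_t,a_t)$, and $\pi_0$ is Markov. Known features $\phi_t(s,a)$ have norm at most one and are centered under $\pi_0$ at each state. For a known $\mu>0$, every Markov policy $\pi$, and every $t$:*

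*(i) there is a vector $w_t^\pi$ such that $A_t^\pi(s,a)-\langle w_t^\pi,\phi_t(s,a)\rangle$ does not depend on $a$;*

*(ii) $\Sigma_t^\pi:=\mathbb E_{s_t\sim\mathbb P^\pi,\,a\sim\pi_0}[\phi_t\phi_t^\top]\succeq\mu I$.*

**Corollary 1** (Sample complexity independent of the horizon). *Let Assumption 2 hold and $\delta\in(0,1/2]$. There is an algorithm that uses $N$ episodes and returns a Markov policy $\hat\pi$ with $\mathbb E\,\eta(\hat\pi)\ge\eta(\pi^\circ)-\delta$, where:*

| Comparators $\pi^\circ$ | Episodes $N$ |
|---|---|
| $D(\pi^\circ\Vert\pi_0)\le\kappa$ and $\pi^\circ\ge\pi_0/2$ pointwise | $\tilde O\big((\kappa+1)^2\mu^{-3}\delta^{-2}\big)$ |
| $D(\pi^\circ\Vert\pi_0)\le\kappa$ | $\tilde O\big((\kappa+1)^5\mu^{-3}\delta^{-10}\big)$ |

*The hidden logarithms involve only $\kappa$, $\mu$ and $\delta$.*

The construction and proof are in Appendix A.4.

**Connection to existing algorithms.** Linear multiplicative updates appear in Prod (Cesa-Bianchi et al., 2007) and in reward–inaction automata. Narendra & Wheeler (1983) proved expected monotonicity for stateless teams of such automata, a precursor of the first statement in Theorem 2. Mei et al. (2022) prove monotonicity for tabular stochastic NPG using exact action values.

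Among the proof ideas, martingales of measures driven by linear tilts are central to localization schemes (Chen & Eldan, 2022). Auxiliary sequences driven by gradient noise appear in Nemirovski et al. (2009). Here the auxiliary sequence is a policy whose expected trajectory law is preserved, which is what removes the variance term.

### 3.6 Practical algorithm

**Algorithm 1** Sampled-tilt policy optimization

**Require:** initial policy $\pi_0$, number of updates $K$, step size $\epsilon$

1. For $k=0,\dots,K-1$:
   - Choose admissible features for $\pi_k$.
   - Run one episode and draw $Y\sim\mathrm{Bernoulli}(R)$.
   - Store $x_{k,t}=Y\xi_{k,t}$ for each $t$, and define $\pi_{k+1}$ by (3).
2. Return the random iterate of Theorem 1, or $\pi_K$ in the symmetric case.

At a new history, the policy is evaluated by applying the stored tilts to $\pi_0$ in order. With a fixed raw feature map, recentered after each tilt, this costs $O(K|\mathcal A|d)$ operations for $d$ features and $|\mathcal A|$ actions.

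## 4 LOWER BOUNDS

We ask three questions. **(Q1)** Can the rate be improved? **(Q2)** Can the horizon be removed while staying inside a $1/\sqrt H$ trust region? **(Q3)** Would the usual exponential tilt be equally safe?

**Theorem 3** (Optimality and separations).

*(a) Let $1\le\kappa\le H$ and $N\ge\kappa^2$ be integers. For every algorithm using $N$ episodes, there is an instance of Assumption 2 with $\mu=1$ and a comparator $\pi^\circ\ge\pi_0/2$ with $D(\pi^\circ\|\pi_0)\le\kappa$ such that*
$$\eta(\pi^\circ)-\mathbb E\,\eta(\hat\pi)\ge\frac{\kappa}{56\sqrt N}.$$

*(b) For every $H$, there is a family of environments on each of which one symmetric update gains at least $\epsilon/16$ in expectation. Consider any algorithm that uses $N$ episodes and at most $N$ updates, each satisfying $\chi^2(\pi_{\rm new}\|\pi_{\rm old})\le1/H$ at every history. On some member of the family, its expected gain is at most $3\sqrt{N^3/H}$.*

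*(c) Fix $\epsilon\in(0,1]$ and replace (3) by $\pi_t^+\propto\exp(\epsilon\langle x_t,\psi_t\rangle)\pi_t$. There are environments with admissible symmetric features for which $\eta(\pi_0)\to1$ and $\mathbb E\,\eta(\pi_1)\to0$ as $H\to\infty$.*

The proofs are in Appendix A.5. Part (a) matches Theorem 1 and the first row of Corollary 1. Part (b) shows that steps on the scale of FIRL's condition can require $\Omega(H^{1/3})$ episodes for a gain available from one episode. The update in part (c) is a REINFORCE step on logits.

## 5 CONCLUSION

With linear tilts and adequate features, the number of episodes needed to match a policy is governed by its KL distance from the initial policy and does not depend on the horizon. The learner need not estimate its gradient accurately or stay close to the distribution of its data. The symmetric update also protects the return throughout training, even when the features are inadequate.

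**Limitations and future work.** The global guarantees need a small approximation error or Assumption 2, which constrains all Markov policies. They do not address exploration. Theorem 2 does not cover the asymmetric features used in Corollary 1. We do not claim optimality in $\mu$ or for the second row of that corollary. Computation is still linear in $H$ per episode, and the policy is time-dependent and stores one tilt per update. Compressing it into a fixed network while keeping these guarantees is open.

## REFERENCES

Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazić, C. Szepesvári, and G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Follow the improvement: Guaranteed policy optimization by tracking proximal ascent targets. Under review, 2026.

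Y. Ao et al. Bounded ratio reinforcement learning. arXiv:2604.18578, 2026.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.

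I. Fatkhullin, A. Barakat, A. Kireeva, and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Y. Li, R. Wang, and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.

Y. Liu, K. Zhang, T. Başar, and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.

J. Mei, W. Chung, V. Thomas, B. Dai, C. Szepesvári, and D. Schuurmans. The role of baselines in policy gradient optimization. *NeurIPS*, 2022.

K. Narendra and R. Wheeler. An N-player sequential stochastic game with identical payoffs. *IEEE Transactions on Systems, Man, and Cybernetics*, 1983.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

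G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Annals of Probability*, 2016.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

Z. Zhang, X. Ji, and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.

# A Appendix

We use Pinsker's inequality in the form $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.

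## A.1 Proof of Lemma 1

*Step 1 (signal and noise).* For the sampled episode, define
$$\mathcal G_t=\sigma(Y,h_t),\qquad b_t=\mathbb E[x_t\mid\mathcal G_t],\qquad z_t=x_t-b_t.$$
Then $z_t$ is $\mathcal G_{t+1}$-measurable and centered given $\mathcal G_t$. Also $\|z_t\|\le2$ and $\mathbb E[\|z_t\|^2\mid\mathcal G_t]\le1$.

We claim that
$$\sum_t\mathbb E\|b_t\|^2\le1.\tag{7}$$
On $\{Y=0\}$ we have $b_t=0$, so assume $\eta:=\eta(\pi)>0$. Let $\mathbb P_1$ be the trajectory law given $Y=1$. Its density relative to $\mathbb P^\pi$ is $f/\eta\le1/\eta$.

On $\{Y=1\}$, the vector $b_t$ is the difference between the conditional means of $\xi_t$ given $h_t$ under $\mathbb P_1$ and $\mathbb P^\pi$. Apply Pinsker's inequality to the conditional laws of $h_{t+1}$, and sum using the chain rule:
$$\sum_t\mathbb E\|b_t\|^2\le2\eta\,\mathrm{KL}(\mathbb P_1\|\mathbb P^\pi)\le2\eta\log(1/\eta)\le1.$$

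*Step 2 (the shadow).* Put $\Delta_t(h)=\mathbb E_{a\sim q_t(\cdot\mid h)}[\psi_t(h,a)]$. Since $\psi_t$ is centered under $\pi$, Pinsker's inequality gives
$$\sum_t\mathbb E^q\|\Delta_t\|^2\le2D.\tag{8}$$
Let $y_t=\psi_t-\Delta_t$ and define
$$q_t^+(a\mid h)=\big(1+\epsilon\langle z_t,y_t(h,a)\rangle\big)\,q_t(a\mid h).$$
This is a policy because $y_t$ is centered under $q$ and $|\epsilon\langle z_t,y_t\rangle|\le4\epsilon\le1$.

Draw $\tau'\sim\mathbb P^q$ independently of the data $(\tau,Y)$. From now on, $\psi_t,\Delta_t,y_t$ are evaluated on $\tau'$. Set
$$W_t=\prod_{u\le t}\big(1+\epsilon\langle z_u,y_u\rangle\big)\ge0,\qquad W_0=1.$$
For fixed data, $W_t$ has mean one over $\tau'$. For fixed $\tau'$, it has mean one over the data, because the $z_u$ are martingale differences. Since $W_H=d\mathbb P^{q^+}/d\mathbb P^q$, the latter fact proves $\mathbb E[\mathbb P^{q^+}]=\mathbb P^q$.

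*Step 3 (decoupling).* We show that
$$\big|\mathbb E[W_{t-1}\langle b_t,\Delta_t\rangle]-\langle g_t,\mathbb E\Delta_t\rangle\big|\le\epsilon\sqrt{\mathbb E\|b_t\|^2\;\mathbb E\|\Delta_t\|^2}.\tag{9}$$
For $u\le t$, let $F_u=\mathbb E[b_t\mid\mathcal G_u]$ and $F'_u=\mathbb E[\Delta_t\mid h'_u]$. For $u<t$, let
$$v_u^2=\mathbb E[\|F_{u+1}-F_u\|^2\mid\mathcal G_u],\qquad (v'_u)^2=\mathbb E[\|F'_{u+1}-F'_u\|^2\mid h'_u].$$
Independence of the data and $\tau'$ gives
$$\mathbb E[W_u\langle F_{u+1},F'_{u+1}\rangle\mid\mathcal G_u,h'_u]=W_{u-1}\big(\langle F_u,F'_u\rangle+\epsilon\langle C_u,C'_u\rangle\big),$$
with the Frobenius inner product of
$$C_u=\mathbb E[(F_{u+1}-F_u)z_u^\top\mid\mathcal G_u],\qquad C'_u=\mathbb E[(F'_{u+1}-F'_u)y_u^\top\mid h'_u].$$
Both $z_u$ and $y_u$ have conditional second moment at most one. Hence $\|C_u\|_F\le v_u$ and $\|C'_u\|_F\le v'_u$. The two mean-one properties of $W$ give
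$$\mathbb E[W_{u-1}v_uv'_u]\le\sqrt{\mathbb E[W_{u-1}v_u^2]\;\mathbb E[W_{u-1}(v'_u)^2]}=\sqrt{\mathbb E v_u^2\;\mathbb E(v'_u)^2}.$$
Sum over $u<t$, using Cauchy–Schwarz and orthogonality of martingale increments. Since $\mathbb E\langle F_1,F'_1\rangle=\langle g_t,\mathbb E\Delta_t\rangle$, this proves (9).

*Step 4 (change in divergence).* Write $\alpha_t=1+\epsilon\langle z_t,y_t\rangle$ and $\beta_t=1+\epsilon\langle x_t,\psi_t\rangle\ge3/4$. For fixed data,
$$D(q^+\|\pi^+)=\mathbb E_{\tau'}\Big[W_H\log\frac{d\mathbb P^q}{d\mathbb P^\pi}\Big]+\sum_t\mathbb E_{\tau'}\Big[W_{t-1}\,\alpha_t\log\frac{\alpha_t}{\beta_t}\Big].$$
The first term has expectation $D$ by Step 2. For the others, use
$$\alpha\log\frac\alpha\beta\le\alpha-\beta+\frac{(\alpha-\beta)^2}{\beta},\qquad \alpha_t-\beta_t=-\epsilon\langle x_t,\Delta_t\rangle-\epsilon\langle b_t,y_t\rangle.$$
Averaging over $a'_t\sim q_t$ gives
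$$\mathbb E_{a'_t}\Big[\alpha_t\log\frac{\alpha_t}{\beta_t}\Big]\le-\epsilon\langle x_t,\Delta_t\rangle+\tfrac43\epsilon^2\big(\|\Delta_t\|^2+\|b_t\|^2\big).$$

Multiply by $W_{t-1}$ and take expectations. For fixed $\tau'$, this weight is $\mathcal G_t$-measurable, so $x_t$ may be replaced by $b_t$. The weight disappears from both squared norms by the mean-one properties. Summing over $t$ and using (7)–(9),
$$\mathbb E\,D(q^+\|\pi^+)\le D-\epsilon\sum_t\langle g_t,\mathbb E^q\psi_t\rangle+\epsilon^2\sqrt{2D}+\tfrac43\epsilon^2(2D+1).$$
Finally, $\sqrt{2D}\le D+\frac12$ gives (4). □

## A.2 Proof of Theorem 1

Start from $q_0=\pi^\circ$ and construct $q_{k+1}$ from $q_k$ by Lemma 1. If the read features are random, apply the lemma conditionally on them and average. This is valid because (4) is linear in $g_t$, while $q_k$ and $\psi_{k,t}$ are $\mathcal F_k$-measurable. In particular,
$$\mathbb E\,\eta(q_k)=\eta(\pi^\circ)\quad\text{for all }k.$$

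Put $D_k=D(q_k\|\pi_k)$ and $\Gamma_k=\sum_t\langle g_{k,t},\mathbb E^{q_k}\psi_{k,t}\rangle$. At each history, the residual $A_t^{\pi_k}-\hat A_{k,t}$ has mean zero under $\pi_k$. By Pinsker's inequality, its mean under $q_k$ is at most its span times $\sqrt{\mathrm{KL}(q_{k,t}\|\pi_{k,t})/2}$. Thus (2) and Cauchy–Schwarz give
$$\eta(q_k)-\eta(\pi_k)\le L\Gamma_k+e_k\sqrt{D_k/2}\le L\Gamma_k+L\epsilon D_k+\frac{e_k^2}{8L\epsilon}.$$

Substitute this into (4). With $U_k=\mathbb ED_k+\frac12$ and $5\epsilon^2=1/K$,
$$U_{k+1}\le\Big(1+\frac1K\Big)U_k-\frac\epsilon L\Big(\eta(\pi^\circ)-\mathbb E\,\eta(\pi_k)-\frac{\bar e^2}{8L\epsilon}\Big).$$
Multiply by $\omega_k=(1+1/K)^{-k-1}$ and sum over $k<K$. The $U_k$ telescope, with $U_0\le\kappa+\frac12$ and $U_K\ge0$. Also,
$$\sum_{k<K}\omega_k=K\big(1-(1+1/K)^{-K}\big)\ge K/2.$$
Therefore
$$\eta(\pi^\circ)-\mathbb E\,\eta(\hat\pi)\le\frac{L(2\kappa+1)}{\epsilon K}+\frac{\bar e^2}{8L\epsilon},$$
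which is (5). □

## A.3 Proof of Theorem 2

Fix the current policy $\pi$. Expectations and $L^p$ norms of trajectory functions are under $\mathbb P^\pi$. For $S\subseteq\{1,\dots,H\}$, write $\psi_S(\tau)=\bigotimes_{t\in S}\psi_t(h_t,a_t)$, with $\psi_\emptyset=1$. Then
$$\prod_t\big(1+r\langle\psi_t(\tau),\psi_t(\tau')\rangle\big)=\sum_Sr^{|S|}\langle\psi_S(\tau),\psi_S(\tau')\rangle.\tag{10}$$

We first prove a version of Bonami's (1970) inequality for these dependent features. Its one-step ingredient is the uniform convexity of $L^p$ (Ball et al., 1994; Ricard & Xu, 2016), whose short proof we include.

**Lemma 2** (Hypercontractivity along trajectories). *For $r\in(0,1]$ and every real function $v(\tau)$,*
$$\sum_Sr^{|S|}\|\mathbb E[v\psi_S]\|^2\le\|v\|_{1+r}^2.$$

*Proof.* The left side is the integral of $v(\tau)v(\tau')$ against the nonnegative kernel (10), for independent $\tau,\tau'$. We may therefore assume $v\ge0$. Let $p=1+r$.

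Consider any random variable $b\ge0$ with $\mathbb Eb>0$. Put $z=b-\mathbb Eb$, $b_s=\mathbb Eb+sz$ and $F(s)=\|b_s\|_p^2$. Then $F'(0)=0$. For $s\in[0,1)$, differentiation and Hölder's inequality give
$$F''(s)\ge2r\,\|b_s\|_p^{2-p}\,\mathbb E[b_s^{p-2}z^2]\ge2r\|z\|_p^2.$$
Hence, for any centered vector $\psi$ with $\|\psi\|\le1$,
$$(\mathbb Eb)^2+r\|\mathbb E[b\psi]\|^2\le(\mathbb Eb)^2+r\|z\|_p^2\le\|b\|_p^2.$$
This is also true when $b=0$. For two independent pairs $(b,\psi)$ and $(b',\psi')$ of this kind, Cauchy–Schwarz now gives
$$\mathbb E\big[bb'(1+r\langle\psi,\psi'\rangle)\big]\le\|b\|_p\|b'\|_p.\tag{11}$$

Let $v_t(h_t)=\mathbb E[v^p\mid h_t]^{1/p}$ and
$$M_t=\mathbb E\Big[v_t(h_t)\,v_t(h'_t)\prod_{u<t}\big(1+r\langle\psi_u(\tau),\psi_u(\tau')\rangle\big)\Big].$$
Applying (11) conditionally on $(h_t,h'_t)$ gives $M_{t+1}\le M_t$. The left side of the lemma is $M_{H+1}$, and $M_1=(\mathbb Ev_1)^2\le\|v\|_p^2$. □

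*Step 1 (expected gain).* By (3) and (10),
$$\eta(\pi^+)-\eta(\pi)=Y\,u(\tau),\qquad u=\sum_{S\ne\emptyset}\epsilon^{|S|}\langle\psi_S,\mathbb E[f\psi_S]\rangle.$$
Here $|u|\le1$, since $u(\tau)$ is a difference of two policy values. Define the positive semidefinite form
$$B(v,w)=\sum_{S\ne\emptyset}\epsilon^{|S|}\langle\mathbb E[v\psi_S],\mathbb E[w\psi_S]\rangle.$$
The expected gain is $G:=\mathbb E[fu]=B(f,f)$. Keeping only singletons gives $G\ge\epsilon\sum_t\|g_t\|^2$, the first claim.

*Step 2 (the gain controls all moments).* For $\epsilon\le r\le1$, Lemma 2 implies
$$B(v,v)\le(\epsilon/r)\,\|v\|_{1+r}^2.\tag{12}$$
For nonempty $S$, the last factor of $\psi_S$ is conditionally centered, so $\mathbb E\psi_S=0$. Taking $v=f-\frac12$ and $r=1$ in (12) therefore gives $G\le\epsilon/4$.

We claim that, for every integer $j\ge2$,
$$\mathbb E|u|^j\le\epsilon G\,\big((j-1)\epsilon\big)^{j-2}.\tag{13}$$
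First suppose $(j-1)\epsilon\le1$, which includes $j=2$. By (12) with $r=1/(j-1)$,
$$\mathbb E[vu]=B(v,f)\le\sqrt{B(v,v)\,G}\le\sqrt{(j-1)\epsilon G}\;\|v\|_{j/(j-1)}.$$
Duality and $G\le\epsilon/4$ give
$$\mathbb E|u|^j\le\big((j-1)\epsilon G\big)^{j/2}\le\epsilon G\,(j-1)^{j/2}(\epsilon/2)^{j-2}.$$
This implies (13): check $j=2,3$ directly, and use $j/2\le j-2$ for $j\ge4$. If instead $(j-1)\epsilon>1$, then $\mathbb E|u|^j\le\mathbb Eu^2\le\epsilon G$, which again implies (13).

*Step 3 (a supermartingale).* Let $\lambda=1/(3\epsilon)$. The inequality $n^n/n!\le e^{n-1}$ gives $(j-1)^{j-2}/j!\le3^{j-2}/(j(j-1))$. By (13),
$$\mathbb E\,e^{-\lambda Yu}\le1-\lambda G+\lambda^2\epsilon G\sum_{j\ge2}\frac1{j(j-1)}=1-\tfrac23\lambda G\le e^{-2\lambda G/3}.$$
Writing $G_k$ for the conditional expected gain at update $k$, the process
$$\exp\Big(-\lambda\Big[\eta(\pi_K)-\eta(\pi_0)-\tfrac23\sum_{k<K}G_k\Big]\Big)$$
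is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Together with Step 1, this proves (6). □

## A.4 Proof of Corollary 1

*Step 1 (construction).* Fix $\rho\in(0,1/2]$. Independently at each step, with probability $\rho$, replace the chosen action by a draw from $\pi_0$. Treat this as part of the environment, and include the replacement indicator $I_t$ and executed action $\tilde a_t$ in the next observation. Running $\pi_k$ in this modified environment amounts to running $\bar\pi_k=(1-\rho)\pi_k+\rho\pi_0$ in the original one.

Use the write features
$$\psi_{k,t}(s,a)=\tfrac12\big(\phi_t(s,a)-\mathbb E_{a'\sim\pi_{k,t}(\cdot\mid s)}\phi_t(s,a')\big).$$
All iterates are then Markov. With $w_t=w_t^{\bar\pi_k}$ and $\Sigma_t=\Sigma_t^{\bar\pi_k}$, the advantage in the modified environment is $2(1-\rho)\langle w_t,\psi_{k,t}\rangle$.

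Let $\tilde\phi_t=I_t\phi_t(s_t,\tilde a_t)$. Assumption 2 gives
$$\mathbb E[\tilde\phi_t\mid h_t]=0,\qquad\mathbb E[\tilde\phi_t\tilde\phi_t^\top]=\rho\Sigma_t,\qquad\mathbb E[R\tilde\phi_t]=\rho\Sigma_tw_t.$$

We invert the covariance by matrix geometric resampling (Neu & Olkhovskaya, 2020). Let $m=\lceil\log K/(\rho\mu)\rceil$. Before each update, draw $m-1$ independent auxiliary episodes from $\pi_k$ and set
$$M_t=\sum_{i=0}^{m-1}\prod_{j=1}^i\big(I-\tilde\phi_t^{(j)}\tilde\phi_t^{(j)\top}\big),\qquad\xi_t=M_t\tilde\phi_t/m.$$
Since $\|M_t\|\le m$, these read features are admissible. Independence gives
$$g_{k,t}=\tfrac1m\big(I-(I-\rho\Sigma_t)^m\big)w_t.$$

*Step 2 (approximation error).* Since $\bar\pi_k\ge\rho\pi_0$, inequality (1) in the original MDP gives $\rho\mu\sum_t\|w_t\|^2\le1/4$. Choose $L=2(1-\rho)m\in[m,2m]$. The residual at step $t$ has span at most $2e^{-\rho\mu m}\|w_t\|\le2\|w_t\|/K$. Hence
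$$e_k^2\le\frac1{\rho\mu K^2}\le\frac m{K^2}.$$
By Theorem 1, the expected gap to any comparator $\nu$ in the modified environment with $D(\nu\|\pi_0)\le\kappa'$ is at most
$$9m(\kappa'+1)/\sqrt K.$$
The algorithm uses $Km$ episodes and returns $\bar\pi_k$ for the selected $k$. Accuracy $\delta$ thus needs
$$N=\tilde O\big((\kappa'+1)^2(\rho\mu)^{-3}\delta^{-2}\big).\tag{14}$$

*Step 3 (first row).* Take $\rho=1/2$ and $\nu=2\pi^\circ-\pi_0$, applied to the executed history. The executed trajectory has law $\mathbb P^{\pi^\circ}$. Let
$$J(y)=(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-s}{1+sy}\,ds.$$
For $y\ge0$, we have $J(2y)\le4J(y)$. For $-\frac12\le y\le0$, we have $J(2y)\le4y^2\le8J(y)$. Averaging under $\pi_0$ with $y=\pi^\circ/\pi_0-1$ shows that $\mathrm{KL}(\nu_t\|\pi_{0,t})\le8\,\mathrm{KL}(\pi_t^\circ\|\pi_{0,t})$ at every history. Apply (14) with $\kappa'=8\kappa$.

*Step 4 (second row).* Let $\nu$ follow $\pi^\circ$ as long as the accumulated per-step KL divergence from $\pi_0$, including the current step, is at most $\kappa/\delta$. Afterwards it follows $\pi_0$. In the original environment, Markov's inequality gives $\eta(\nu)\ge\eta(\pi^\circ)-\delta$, and $D(\nu\|\pi_0)\le\kappa$.

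Take $\rho=\delta^2/(\kappa+1)$ and $\bar\nu=(1-\rho)\nu+\rho\pi_0$. Convexity gives $D(\nu\|\bar\nu)\le\rho\kappa$, so Pinsker's inequality gives $\eta(\bar\nu)\ge\eta(\pi^\circ)-2\delta$. In the modified environment, $\nu$ has value $\eta(\bar\nu)$, and the stopping rule ensures $\kappa'\le\kappa/\delta$. Apply (14) and replace $\delta$ by $\delta/3$. □

## A.5 Proof of Theorem 3

All instances have one state per step.

**(a)** We use the standard hypercube construction for linear bandits (cf. Dani et al., 2007). Actions are $\pm1$, $\pi_0$ is uniform, and $\phi_t(a)=a$. For $\sigma\in\{\pm1\}^\kappa$, let $R$ be Bernoulli with mean
$$\frac12+\frac c\kappa\sum_{t\le\kappa}\sigma_ta_t,\qquad c=\frac\kappa{14\sqrt N}\le\frac14.$$
Assumption 2 holds with $\mu=1$. Let $\pi^\circ$ play $\sigma_t$ with probability $3/4$ for $t\le\kappa$ and act uniformly afterwards. It satisfies both comparator conditions and has value $\frac12+\frac c2$.

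Flipping one $\sigma_t$ changes the mean by $2c/\kappa$, and all means lie in $[\frac14,\frac34]$. The KL divergence between the two laws of the data is therefore at most $64Nc^2/(3\kappa^2)$. Their total variation distance is at most $1/4$.

For uniform $\sigma$, it follows that an action drawn from the output policy satisfies $\mathbb E[\sigma_ta_t]\le1/4$. The output's average value is at most $\frac12+\frac c4$. For some $\sigma$, the gap is at least $c/4=\kappa/(56\sqrt N)$.

**(b)** Use the same actions and initial policy. For $\sigma\in\{\pm1\}^H$, let $R$ be Bernoulli with mean
$$f_\sigma(a)=\frac12+\frac12\sin\Big(\frac{\langle\sigma,a\rangle}{\sqrt H}\Big)=\frac12+\sum_{S\ne\emptyset}c_S\,\sigma_Sa_S,$$
where $a_S=\prod_{t\in S}a_t$, and similarly for $\sigma_S$. Put $x=H^{-1/2}$. Expanding $\prod_t(\cos x+i\sigma_ta_t\sin x)$ gives $|c_S|\le\frac12H^{-|S|/2}$ and
$$\sum_tc_{\{t\}}^2=\frac H4\sin^2x\,\cos^{2H-2}x\ge\frac{\sin^21}{4e}>\frac1{16}.$$
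Theorem 2 with $\psi_t=a_t$ proves the first claim.

For the second, draw $\sigma$ uniformly and condition on all the algorithm's internal randomness, including that used to sample actions. The data reduce to an outcome $y\in\{0,1\}^N$ of probability $P(y)$. Let $v$ be the posterior density of $\sigma$, and let $w$ be the density of the output policy's action sequence, both relative to the uniform law.

Since $v\le1/P(y)$ and $v$ has mean one, $\|v\|_{1+1/N}\le P(y)^{-1/(N+1)}$. Jensen's inequality gives $\mathbb E_y\|v\|_{1+1/N}\le2$.

Each update changes the mean action at a history by at most $H^{-1/2}$. The output therefore has per-step density $1+ba$ with $|b|\le N/\sqrt H$. For $r\le1$, Jensen's inequality gives $\mathbb E(1+ba)^{1+r}\le(1+b^2)^r$ under uniform $a$. Iterating over the steps with $r=N^{-2}$ yields $\|w\|_{1+1/N^2}\le e$.

Let $\theta=\sqrt{N^3/H}$. We may assume $\theta\le1$. For nonempty $S$, we then have $H^{-|S|/2}\le\theta N^{-|S|/2}N^{-|S|}$. By Cauchy–Schwarz and Lemma 2, the expected gain given $y$ is
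$$\sum_{S\ne\emptyset}c_S\,\mathbb E[v\sigma_S]\,\mathbb E[wa_S]\le\frac\theta2\,\|v\|_{1+1/N}\,\|w\|_{1+1/N^2}.$$
Its average is at most $e\theta\le3\theta$, so this bound holds for some $\sigma$.

**(c)** Take actions in $\{0,1\}$, $\pi_0(1)=1/4$ and $\psi_t=a_t-1/4$. After a success, the new probability of action one at step $t$ is
$$p_t=s\big(-\log3+\epsilon(a_t-\tfrac14)\big),$$
where $s$ is the logistic function. Both possible arguments are negative, and $s$ is strictly convex there. Hence $p:=\mathbb E^{\pi_0}[p_t]>1/4$, and $p$ does not depend on $H$.

Let $R$ indicate that the average action is at most $(p+\frac14)/2$, and put $\zeta=\exp(-H(p-\frac14)^2/2)$. Hoeffding's inequality gives $\eta(\pi_0)\ge1-\zeta$.

If the tilt were applied regardless of success, the new actions, averaged over the sampled episode, would be independent $\mathrm{Bernoulli}(p)$ variables. Their expected return would be at most $\zeta$. The actual update differs only when the sampled episode fails, which has probability at most $\zeta$. Thus $\mathbb E\,\eta(\pi_1)\le2\zeta\to0$. □
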